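\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{deff}{Definition}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\cls}{\langle\Gamma\rangle}
\newcommand{\tree}{\mathbb{T}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\maj}{maj}

\title{Max-Product Is Optimal on Exactly\\ the Tractable Classes of Energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suitably scheduled and damped, max-product belief propagation (MP) reaches an optimal fixed point on every pairwise binary submodular energy \citep{TGZF}. We ask to which classes of finite-valued energies this extends, allowing any finite label set and factors of any order.

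The answer rests on a new characterization of tractability. A class is solved by the linear programming relaxation (equivalently, unless $\mathrm{P}=\mathrm{NP}$, in polynomial time) if and only if an optimal assignment can be read off from min-marginals one variable at a time, by a tie-breaking rule that depends only on the class. To prove this, we show that the optima of every tractable class are closed under a majority operation once redundant labels are removed. We then show that, in the presence of a majority operation, symmetric operations yield totally symmetric ones. For classes that can express a preference for each label, a dichotomy for MP follows. If the class is tractable, label-wise damping guided by the relaxation takes MP to a fixed point that the rule decodes optimally. Otherwise, some three-variable energy has no optimal fixed point at all.
\end{abstract}

\section{Introduction}

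Max-product belief propagation (MP) approaches maximum a posteriori (MAP) inference in two steps. Messages are passed until they stop changing, and then each variable chooses a label by looking at its own belief. Either step can fail. On a loopy graph the messages may settle at a bad fixed point, even for a binary submodular energy \citep{KP}. Even when the beliefs are exact, variables that break ties independently may produce a poor assignment.

\citet{TGZF} showed that both failures can be avoided for pairwise binary submodular energies. A schedule and damping scheme modeled on augmenting paths leads MP to an optimal fixed point, and the remaining ties can all be resolved in favor of the same label. They left multilabel, nonsubmodular and high order energies open. It has since become known exactly which classes of finite-valued energies are tractable \citep{TZ}. They go well beyond graph cuts, and include submodular functions on arbitrary lattices, $k$-submodular functions and tree-submodular functions \citep{KTZ}.

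We show that the boundary of tractability is also the boundary of what MP can do. Our results are as follows.
\begin{enumerate}
\item[(a)] A class is tractable \emph{if and only if} there is one fixed rule, from sets of tied labels to labels, that turns the min-marginals of every energy in the class into a MAP assignment (Theorem~\ref{thm:decode}).
\item[(b)] In every tractable class, after redundant labels are removed, the MAP assignments are closed under a majority operation. They are therefore described by pairwise constraints, as minimum cuts are (Theorem~\ref{thm:maj}).
\item[(c)] If a class can express a preference for each label, then MP can be scheduled and damped to solve all of its energies if and only if the class is tractable (Theorem~\ref{thm:mp}).
\end{enumerate}

Statements (a) and (b) are the core of the paper. For the familiar examples, a rule as in (a) comes from a semilattice order on the labels. A general tractable class is given to us only with a randomized way of averaging assignments, whose outcome depends on how often each label occurs. Beliefs do not record such frequencies, so the dependence on them has to be removed. This is impossible in general when hard constraints are allowed, and our proof uses the finiteness of the energies in an essential way.

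Statement (c) is about what scheduling and damping can achieve, and it does not give a faster solver. Our damping is more liberal than that used by \citet{TGZF}: it acts on each label separately and may return to earlier values. One step of the schedule also consults the linear programming (LP) relaxation. Section~\ref{sec:conv} gives consequences for ordinary MP that use neither freedom.

\section{Background and Notation}

Variables take labels in a finite set $D$. We minimize energies
\[
E(x)=\sum_{i\in V}\theta_i(x_i)+\sum_{f\in F}\theta_f(x_f),
\]
where factor $f$ depends on a set $\partial f$ of variables, and $\partial i$ is the set of factors in $F$ that contain $i$. Potentials take finite rational values. The unary potential $\theta_i$ may be zero, and is shifted so that $\min\theta_i=0$. Operations on $D$ act on tuples coordinatewise.

\subsection{Tractable Classes}

A \emph{cone} is a set of functions on powers of $D$ that contains the constants and is closed under addition, nonnegative scaling, substitution of variables (permuting, repeating or adding them), and minimization over variables. Scalars are rational or real, according to the values of the functions.

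A finite set $\Gamma$ of potentials generates a cone $\cls$, which we call its \emph{class}. An energy belongs to the class if all its potentials do. A cone is \emph{anchored} if, for each label $a$, it contains a unary function minimized only at $a$, called an \emph{anchor}. By adding anchors we get, for each tuple, a nonnegative function that vanishes only at that tuple.

An operation is \emph{symmetric} if it is invariant under permutations of its arguments. We call the class \emph{tractable} if for every $q\ge2$ there is a distribution $\omega_q$ on symmetric operations $D^q\to D$ such that
\begin{equation}\label{eq:fpol}
\mathbb{E}_{g\sim\omega_q}\,\theta\bigl(g(x^1,\dots,x^q)\bigr)\le\frac1q\sum_{k=1}^q\theta(x^k)
\end{equation}
for all $\theta\in\Gamma$ and all tuples $x^1,\dots,x^q$. The name is justified by two known results, which are the only substantial ones we use.

\medskip\noindent{\bf Fact 1} \citep[Theorem 5]{KTZ}{\bf .} The basic LP relaxation is exact on all sums of potentials from $\Gamma$ if and only if the class is tractable, and this holds if and only if $\omega_2$ exists.

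\medskip\noindent{\bf Fact 2} \citep[Theorem 6]{TZ}{\bf .} A class that is not tractable is NP-hard. If it is also anchored, it contains a pairwise potential $h$ with $\argmin h=\{(a,b),(b,a)\}$ for some $a\ne b$.

\medskip
The relaxation minimizes expected energy over distributions on the individual variables and factors that have consistent marginals. Fact 2 is originally stated for cores in which arguments may be fixed to labels. An anchored class is a core. It is also closed under fixing an argument, which is done by adding a heavy anchor and minimizing.

For a tractable class we fix the $\omega_q$ and let $\cone_\omega$ be the set of \emph{all} real functions satisfying \eqref{eq:fpol} for every $q$. This is a cone that contains $\cls$ and is closed under limits.

\subsection{Optimal Sets and Decoding Rules}\label{sec:opt}

An \emph{optimal set} of a cone $\cone$ is a set $\argmin\theta$ with $\theta\in\cone$. Projections of optimal sets are optimal. So is the set of minimizers of $\theta'\in\cone$ on an optimal set $\argmin\theta$, since it equals $\argmin(\theta'+t\theta)$ for large $t$. It follows that every \emph{nonempty} set defined from optimal sets by conjunction and existential quantification is optimal. In an anchored cone, such definitions may also mention individual labels.

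An operation is \emph{compatible} with a cone if every optimal set is closed under it. By \eqref{eq:fpol}, each operation in the support of $\omega_q$ is compatible with $\cone_\omega$. The compatible $k$-ary operations themselves form an optimal subset of $D^{D^k}$. Indeed, compatibility is a conjunction of constraints of the kind above, finitely many of which suffice, and the coordinate projections satisfy them all.

\begin{deff}[Decoding Rule]
A decoding rule for a cone is a map $c$ from nonempty subsets of $D$ to $D$ such that
\[
\bigl(c(R_1),\dots,c(R_n)\bigr)\in R
\]
for every optimal set $R\subseteq D^n$, where $R_i$ is the projection of $R$ to coordinate $i$.
\end{deff}

If $R=\argmin E$, then $R_i$ is the set of labels that minimize the min-marginal of variable $i$. For binary submodular energies, $c(S)=\min S$ is a decoding rule.

In general no order of preference on the labels will do. Take $D=\{-2,\dots,2\}$ and $\Gamma=\{|x+y|,\ |x+y-2|\}$. This class is tractable: let $\omega_2$ take the midpoint and round half-integers either always to even or always to odd, with equal probability. The first potential forces $c(D)=0$, while the second forces $c(\{0,1,2\})=1$.

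\subsection{Max-Product Belief Propagation}

We use the min-sum form. Let $m_i$ be the message from the unary factor of $i$, and $m_{f\to i}$ the message from $f\in F$. Variables send $n_{i\to f}=m_i+\sum_{g\in\partial i\setminus f}m_{g\to i}$. The update for $m_i$ is $\theta_i$, and the update for $m_{f\to i}$ is
\begin{equation}\label{eq:update}
T_{f\to i}(m)(a)=\min_{y:\,y_i=a}\Bigl[\theta_f(y)+\sum_{j\in\partial f\setminus i}n_{j\to f}(y_j)\Bigr].
\end{equation}
Computed updates are normalized to have minimum zero. \emph{Strict MP} applies all updates in parallel, without damping. A \emph{fixed point} is a set of messages that the updates change only by constants.

The beliefs are $b_i=m_i+\sum_{f\in\partial i}m_{f\to i}$ and $b_f=\theta_f+\sum_{i\in\partial f}n_{i\to f}$. At a fixed point, with beliefs normalized to have minimum zero, substitution gives
\begin{gather}
\min_{y:\,y_i=a}b_f(y)=b_i(a),\label{eq:marg}\\
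E(x)=\sum_{f}b_f(x_f)-\sum_i(|\partial i|-1)\,b_i(x_i)+\text{const}.\label{eq:reparam}
\end{gather}
A fixed point is \emph{optimal} if some minimizer of $E$ minimizes all the beliefs. \emph{Decoding with $c$} returns the assignment $\hat x_i=c(\argmin b_i)$.

\medskip\noindent{\bf Damping:}
\citet{TGZF} count as MP any initialization, schedule and damping that leave the fixed points of Strict MP unchanged. We use \emph{label-wise damping with memory}. Each entry of a transmitted message is a convex combination of that entry's initial value and the normalized values computed for it so far. In particular, an entry cannot rise above its initial value until \eqref{eq:update} has produced something larger.

\subsection{Graph Covers}

A \emph{$q$-fold cover} of the factor graph has $q$ copies of each variable and each factor in $F$, and a perfect matching between copies in place of each edge. Copies inherit their potentials. An assignment \emph{lifts} to a cover by giving all copies of a variable the same label. We write $E$ also for the energy on a cover, and $U=\sum_i\theta_i$ for its unary part.

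Components can be treated separately, so we assume that the graph is connected. Its universal cover, the fully unrolled computation tree, is denoted by $\tree$.

\begin{deff}[Reference Assignment]
An assignment $x^*$ is a reference assignment if, on every finite cover, its lift minimizes $E$ and has the largest $U$ among the minimizers of $E$.
\end{deff}

\section{Probing Max-Product}

This section describes Probing Max-Product (PMP), a schedule in two phases. The first phase finds out how large each message entry can be made, and the second runs Strict MP. Algorithm~\ref{alg:pmp} summarizes both.

\subsection{Phase 1: Probing}

{\bf Initialization:}
Fix any rational $\delta>0$, and rescale so that $\delta$ and all potentials are integers. Put $\kappa_i(a)=\delta$ if $a$ is one of two or more minimizers of $\theta_i$, and $\kappa_i(a)=\theta_i(a)$ otherwise. The \emph{neutral initialization} is
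\[
m_{f\to i}=0,\qquad m_i=\kappa_i-\theta_i .
\]
If every unary potential has a unique minimizer, all messages start at zero. Otherwise, tied labels carry a seed that may be arbitrarily small relative to the potentials. The energy itself is never perturbed. Once $\theta_i$ has been computed, damping can set each entry $m_i(a)$ to either $0$ or $\kappa_i(a)$.

\medskip\noindent{\bf Capacities and Probes:}
We call $\kappa_i(a)$ the \emph{capacity} of the entry $m_i(a)$. The capacity $K_{f\to i}(a)$ of $m_{f\to i}(a)$ starts at zero and records the largest value that a probe has computed for this entry. Damping can therefore set any entry to zero or to its capacity. Write
\[
N_{j\to f}=\kappa_j+\sum_{g\in\partial j\setminus f}K_{g\to j}.
\]
A \emph{probe} is specified by a factor $f$ and a tuple $y\in D^{\partial f}$. For each $j\in\partial f$, every message into $j$, other than the one from $f$, is set to zero at label $y_j$ and to its capacity at all other labels. This gives $n_{j\to f}(a)=N_{j\to f}(a)\ind{a\ne y_j}$. Factor $f$ then computes its normalized updates, and any capacity that is exceeded is raised to the new value.

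\subsection{Phase 2: Strict MP}

When no probe raises a capacity, one more damped round sets the entries at a reference assignment to zero and all others to their capacities. Unary factors send their full potentials. From then on there is no damping. Phase 1 can thus also be regarded as an initialization of Strict MP.

\begin{algorithm}[ht]
\caption{Probing Max-Product}\label{alg:pmp}
\begin{algorithmic}
\STATE Start from the neutral initialization, with $K=0$
\REPEAT
\STATE Run the probe $(f,y)$ for every $f\in F$ and $y\in D^{\partial f}$ \COMMENT{Phase 1}
\UNTIL{no capacity changes}
\STATE Choose a reference assignment $x^*$
\STATE Send $m_i=\theta_i$ and $m_{f\to i}(a)=K_{f\to i}(a)\ind{a\ne x_i^*}$
\STATE Run Strict MP until the messages are fixed \COMMENT{Phase 2}
\STATE Return $\hat x_i=c(\argmin b_i)$
\end{algorithmic}
\end{algorithm}

\section{Decoding Analysis}

We begin with the last line of the algorithm and construct the rule $c$. First we use the potentials to obtain a majority operation. The remainder of the construction is algebraic.

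\subsection{Optimal Sets Have a Majority Operation}

In this subsection, $\cone$ is an anchored cone with a compatible symmetric binary operation $s$.

\begin{lem}[Crossing Pairs]\label{lem:pair}
If $B\subsetneq C$ are optimal sets, there are $a\in C\setminus B$ and $b\in B$ such that $\{a,b\}$ is optimal.
\end{lem}
\begin{proof}
Take $u\in\cone$ with $u\ge0$ and zero set $B$, and let $a$ minimize $u$ on $C\setminus B$. Take $v\in\cone$ minimized only at $a$, and let $b$ minimize $v$ on $B$. Add to $v$ a small multiple of an anchor for $b$. Then $a$ is still its only minimizer, and $b$ is its only minimizer on $B$.

Put $t=(v(b)-v(a))/u(a)>0$. The function $v+tu$ equals $v(b)$ at both $a$ and $b$. It is larger on $B\setminus\{b\}$. It is also larger at every other $z\in C\setminus B$, because $v(z)>v(a)$ and $u(z)\ge u(a)$. So its set of minimizers on $C$ is $\{a,b\}$.
\end{proof}

\begin{lem}[Three Blocks]\label{lem:blocks}
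Let the coordinates of an optimal set $R$ be split into three blocks. If $R$ contains tuples of the forms $(*,a_2,a_3)$, $(a_1,*,a_3)$ and $(a_1,a_2,*)$, then it contains $a=(a_1,a_2,a_3)$.
\end{lem}
\begin{proof}
Suppose that $(R,a)$ is a counterexample. We first reduce each block to two values. With $*$ existentially quantified, the sets
\[
B=\{z:(z,a_2,a_3)\in R\},\qquad C=\{z:(z,a_2,*)\in R\text{ and }(z,*,a_3)\in R\}
\]
are nonempty, and hence optimal. We have $B\subseteq C$ and $a_1\in C\setminus B$. Lemma~\ref{lem:pair} gives an optimal pair $\{a_1',b_1\}$ with $a_1'\in C\setminus B$ and $b_1\in B$. Replace $a_1$ by $a_1'$, and keep only the tuples of $R$ whose first block lies in this pair. The result is again a counterexample.

Repeat this for the second and third blocks. We obtain an optimal set $R\subseteq\prod_j\{a_j,b_j\}$ that omits $a$, and that therefore contains $(b_1,a_2,a_3)$, $(a_1,b_2,a_3)$ and $(a_1,a_2,b_3)$.

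Let $\theta\ge0$ in $\cone$ have zero set $R$. Choose $v_j\in\cone$ with $v_j(a_j)=0$ and $v_j(b_j)=1$, and let $0<\varepsilon<\theta(a)$. On $\{a_1,b_1\}\times\{a_2,b_2\}$, the function
\[
\theta(z_1,z_2,a_3)+\varepsilon v_1(z_1)+\varepsilon v_2(z_2)
\]
equals $\theta(a)$ at $(a_1,a_2)$, is at least $2\varepsilon$ at $(b_1,b_2)$, and equals $\varepsilon$ at the other two points. Hence $X_{12}=\{(a_1,b_2),(b_1,a_2)\}$ is optimal. So are the analogous sets $X_{23}$ and $X_{31}$.

The composition of these three relations is the optimal set $\{(a_1,b_1),(b_1,a_1)\}$. Applying $s$ to its two elements gives a tuple with equal halves. This tuple is not in the set, contradicting compatibility.
\end{proof}

A \emph{majority operation} satisfies $\maj(b,a,a)=\maj(a,b,a)=\maj(a,a,b)=a$ for all $a,b$.

\begin{thm}[Majority]\label{thm:maj}
Every anchored cone with a compatible symmetric binary operation has a compatible majority operation. In particular, every anchored tractable class has one.
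\end{thm}
\begin{proof}
Assume $|D|\ge2$. The compatible ternary operations form an optimal subset of $D^{D^3}$. Project it to three blocks of coordinates: the inputs of the form $(b,a,a)$, those of the form $(a,b,a)$, and those of the form $(a,a,b)$, always with $a\ne b$. A majority operation has a prescribed value on each block. Each of the three coordinate projections $D^3\to D$ takes the prescribed value on two of the blocks. By Lemma~\ref{lem:blocks}, some compatible operation takes it on all three.
\end{proof}

\subsection{From Majority to a Canonical Label}

By an \emph{algebra} we now mean a finite nonempty set with a majority operation $\maj$ and symmetric operations $\sigma_q$ of all arities $q\ge2$, satisfying $\sigma_q(a,\dots,a)=a$. We write $s=\sigma_2$. Subalgebras, products, congruences and homomorphisms have their usual meanings. An algebra is \emph{simple} if it has at least two elements and only the two trivial congruences. A subalgebra of $A\times B$ is \emph{subdirect} if it projects onto both factors.

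Our goal is to choose a point in every algebra so that all surjective homomorphisms respect the choice.

\medskip\noindent{\bf Ideals:}
An \emph{ideal} of $A$ is a nonempty subalgebra $H$ such that $\maj(a,a',a'')\in H$ whenever at least two of the arguments lie in $H$. Singletons are ideals. So are nonempty intersections of ideals, and images and preimages of ideals under surjective homomorphisms. Consequently, if $Q\subseteq A\times B$ is subdirect, its sections $Q[a]=\{b:(a,b)\in Q\}$ and $Q^{-1}[b]$ are ideals.

\begin{lem}[Helly Property]\label{lem:helly}
Ideals that meet pairwise have a common point.
\end{lem}
\begin{proof}
For three ideals, apply $\maj$ to one point from each pairwise intersection. For more, replace two of the ideals by their intersection, which meets each of the others by the case of three, and use induction.
\end{proof}

For example, apply this to the ideals $\{y\in R:y_i=x_i\}$ of an optimal set $R$. We find that in an anchored tractable class, an assignment $x$ is optimal if and only if every pair $(x_i,x_j)$ extends to an optimal assignment.

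\medskip\noindent{\bf First Reduction:}
For $p\in A$, let $H_A(p)$ be the smallest ideal containing $s(p,A)=\{s(p,a):a\in A\}$. Put
\[
Z_1(A)=\bigcap_{p\in A}H_A(p).
\]

\begin{lem}\label{lem:z1}
$Z_1(A)$ is a nonempty subalgebra, and $\pi(Z_1(A))=Z_1(B)$ for every surjective homomorphism $\pi:A\to B$.
\end{lem}
\begin{proof}
The ideals $H_A(p)$ and $H_A(p')$ share the point $s(p,p')$, so $Z_1(A)\ne\emptyset$ by Lemma~\ref{lem:helly}. The image of $H_A(p)$ is an ideal containing $s(\pi(p),B)$. The preimage of $H_B(\pi(p))$ is an ideal containing $s(p,A)$. Hence $\pi(H_A(p))=H_B(\pi(p))$, which gives $\pi(Z_1(A))\subseteq Z_1(B)$.

Conversely, let $b\in Z_1(B)$. By the same equality, the ideal $\pi^{-1}(b)$ meets every $H_A(p)$. By Lemma~\ref{lem:helly}, it meets $Z_1(A)$.
\end{proof}

Call $A$ \emph{flat} if $Z_1(A)=A$, that is, if no proper ideal contains a set $s(p,A)$. By Lemma~\ref{lem:z1}, homomorphic images of flat algebras are flat. The first reduction makes no progress on flat algebras, but there are very few relations between them.

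\begin{lem}[Relations Between Flat Algebras]\label{lem:flat}
Let $A$ and $B$ be flat, let $B$ be simple, and let $Q\subseteq A\times B$ be subdirect. Then $Q=A\times B$, or $Q$ is the graph of a homomorphism from $A$ onto $B$.
\end{lem}
\begin{proof}
The first two steps do not use simplicity.

{\bf Step 1.} \emph{If $Q[p]=B$ and $Q^{-1}[r]=A$ for some $p,r$, then $Q=A\times B$.} Applying $s$ to $(p,b)$ and $(a,r)$ shows that $(s(p,a),s(r,b))\in Q$ for all $a,b$. So the ideal $Q[s(p,a)]$ contains $s(r,B)$, and it equals $B$ by flatness. Every ideal $Q^{-1}[b]$ therefore contains $s(p,A)$, and it equals $A$ by flatness.

{\bf Step 2.} \emph{If $C$ is flat and a subalgebra $\tau\subseteq C^2$ is reflexive, symmetric and connected as a graph, then $\tau=C^2$.} Suppose not. The powers of $\tau$ under composition increase to $C^2$. Let $\tau'$ be the last power different from $C^2$. Then $\tau'\circ\tau'=C^2$, so the sections of $\tau'$ meet pairwise and have a common point $p$. By symmetry, both sections of $\tau'$ at $p$ equal $C$. Step 1 gives $\tau'=C^2$, a contradiction.

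{\bf Step 3.} Let $\tau_B$ consist of the pairs in $B^2$ with a common $Q$-neighbor, and define $\tau_A$ likewise. Both are reflexive symmetric subalgebras, and the transitive closure of $\tau_B$ is a congruence. If this congruence is equality, then $Q$ is the graph of a homomorphism.

Otherwise $\tau_B$ is connected, and $\tau_B=B^2$ by Step 2. The ideals $Q^{-1}[b]$ then meet pairwise, so $Q[p]=B$ for some $p$. This $p$ is $\tau_A$-related to every element of $A$, and Step 2 gives $\tau_A=A^2$. The ideals $Q[a]$ now meet pairwise, so $Q^{-1}[r]=A$ for some $r$. Step 1 completes the proof.
\end{proof}

\noindent{\bf Second Reduction:}
For a simple algebra $B$, let $o(B)$ be the value of $\sigma_{|B|}$ on a list of all elements of $B$. The order of the list is irrelevant, so isomorphisms preserve $o$. For flat $A$, put
\[
Z_2(A)=\{a\in A:\varphi(a)=o(B)\text{ for every homomorphism $\varphi$ of $A$ onto a simple algebra $B$}\}.
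\]

\begin{lem}\label{lem:z2}
For flat $A$, the set $Z_2(A)$ is a nonempty subalgebra, and it is proper if $|A|>1$. Moreover, $\pi(Z_2(A))=Z_2(A')$ for every surjective homomorphism $\pi:A\to A'$.
\end{lem}
\begin{proof}
The set $Z_2(A)$ is the intersection of the ideals $I_\varphi=\varphi^{-1}(o(B))$. If $|A|>1$, a maximal proper congruence gives a simple quotient, so $Z_2(A)\ne A$. Composing homomorphisms shows that $\pi(Z_2(A))\subseteq Z_2(A')$.

We claim that if $p\in Z_2(A')$, then $\pi^{-1}(p)$ meets every $I_\varphi$. Apply Lemma~\ref{lem:flat} to $\{(\pi(a),\varphi(a)):a\in A\}\subseteq A'\times B$. If this relation is the full product, the claim is immediate. Otherwise $\varphi=\psi\circ\pi$ for a homomorphism $\psi$ of $A'$ onto $B$. Then $\psi(p)=o(B)$, so $\pi^{-1}(p)\subseteq I_\varphi$.

Now let $\varphi':A\to B'$ be another simple quotient. Every homomorphism of $B'$ onto a simple algebra is an isomorphism, so $o(B')\in Z_2(B')$. The claim with $\pi=\varphi'$ shows that $I_{\varphi'}$ meets $I_\varphi$. By Lemma~\ref{lem:helly}, $Z_2(A)$ is nonempty. By the claim and Lemma~\ref{lem:helly} again, it meets $\pi^{-1}(p)$ for every $p\in Z_2(A')$.
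\end{proof}

\begin{thm}[Canonical Points]\label{thm:point}
One can choose a point $z(A)$ in every algebra $A$ so that $\pi(z(A))=z(B)$ for every surjective homomorphism $\pi:A\to B$.
\end{thm}
\begin{proof}
Apply $Z_1$ until the result is flat, then apply $Z_2$, and call the outcome $Z(A)$. By Lemmas~\ref{lem:z1} and~\ref{lem:z2}, $Z(A)$ is a nonempty subalgebra, it is proper if $|A|>1$, and $\pi(Z(A))=Z(B)$. Iterating $Z$ therefore ends at a singleton $\{z(A)\}$, and these singletons are respected by $\pi$.
\end{proof}

\subsection{Tractability Is Decodability}

Our first main result combines the two constructions.

\begin{thm}[Local Decoding]\label{thm:decode}
A class has a decoding rule if and only if it is tractable. In that case the rule can be chosen to work for the whole cone $\cone_\omega$.
\end{thm}
\begin{proof}
We treat anchored classes here. Appendix~\ref{app:anchor} reduces the general case to this one.

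Let $\cone$ be any anchored cone with compatible symmetric operations $\sigma_q$ of all arities. For a tractable class, $\cone_\omega$ is such a cone. Singletons are optimal, so $\sigma_q(a,\dots,a)=a$. Together with the operation from Theorem~\ref{thm:maj}, the $\sigma_q$ make $D$ an algebra. Let $c(S)$ be the canonical point of the subalgebra generated by $S$. An optimal set $R$ is a subalgebra of $D^n$, and each projection $R\to R_i$ is a surjective homomorphism. Theorem~\ref{thm:point} gives
\[
\bigl(c(R_1),\dots,c(R_n)\bigr)=z(R)\in R .
\]

If the class is not tractable, Fact 2 supplies the optimal set $\{(a,b),(b,a)\}$. Its two projections coincide, so any rule returns a constant pair, which is not in the set.
\end{proof}

The same rule applies to loopy beliefs, provided that their ties have the right form.

\begin{lem}[Decoding Fixed Points]\label{lem:fixed}
Let $c$ be a decoding rule for a cone $\cone$. Suppose that, at a fixed point, the minimizers of each belief form an optimal set of $\cone$. Then the decoded assignment $\hat x$ minimizes all beliefs. If the fixed point is optimal, $\hat x$ minimizes $E$.
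\end{lem}
\begin{proof}
By \eqref{eq:marg}, the projections of $\argmin b_f$ are the sets $\argmin b_i$ for $i\in\partial f$. The definition of $c$ gives the first statement. By \eqref{eq:reparam}, all assignments that minimize every belief have the same energy.
\end{proof}

\section{PMP Phase 1 Analysis}

We next show that the probes build up enough capacity to hold an optimal assignment in place. Let $L=\max_f(\max\theta_f-\min\theta_f)$, and let $M=|D|\sum_f|\partial f|$ be the number of entries in the messages $m_{f\to i}$.

Changing coordinate $i$ of a tuple in \eqref{eq:update} changes the bracket by at most $L$. So any two entries of $T_{f\to i}(m)$ differ by at most $L$. The capacities $K$ are therefore nondecreasing integers in $[0,L]$, and Phase 1 ends after at most $ML+1$ sweeps. From here on, $K$ and $N$ denote the final values.

\begin{lem}[Exchange]\label{lem:exchange}
For every $f$, $i\in\partial f$, $y\in D^{\partial f}$ and $a\in D$, there is a tuple $y'$ with $y'_i=a$ and
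\[
\theta_f(y')+\sum_{j\ne i:\ y'_j\ne y_j}N_{j\to f}(y'_j)\ \le\ \theta_f(y)+K_{f\to i}(a).
\]
\end{lem}
\begin{proof}
Let $T$ be the unnormalized update on the edge $(f,i)$ during the probe $(f,y)$ of the last sweep. The minimum of the left side over $y'$ is $T(a)$, and $\min T\le T(y_i)\le\theta_f(y)$. The probe raised no capacity, so $T(a)-\min T\le K_{f\to i}(a)$.
\end{proof}

\noindent{\bf Loose Assignments:}
A \emph{loose assignment} on a cover gives each variable a label $x_i$ and, independently, each factor a tuple $y^f$. An edge $(f,i)$ is a \emph{defect} if $y^f_i\ne x_i$. We charge each defect the corresponding capacity, so the total cost is
\[
W=\sum_i\theta_i(x_i)+\sum_f\theta_f(y^f)+\sum_{\text{defects }(f,i)}K_{f\to i}(x_i).
\]
A loose assignment without defects is an ordinary assignment, and then $W=E$.

To \emph{repair} a defect $(f,i)$, apply Lemma~\ref{lem:exchange} with $y=y^f$ and $a=x_i$. Call $j\in\partial f\setminus i$ \emph{touched} if $y'_j\ne y^f_j$. Replace $y^f$ by $y'$, and give each touched variable $j$ the label $y'_j$. This may create defects at other factors.

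\begin{lem}[Repairs Make Progress]\label{lem:repair}
Every repair strictly decreases the triple $(W,\,-U,\,\text{number of defects})$ in lexicographic order.
\end{lem}
\begin{proof}
The repair changes the factor term by $\theta_f(y')-\theta_f(y^f)$ and removes the charge $K_{f\to i}(x_i)$. All other changes occur at touched variables. At a touched variable $j$, consider the unary term together with the charges on edges at $j$. Before the repair these sum to at least $\theta_j(x_j)$. Afterwards $(f,j)$ is not a defect, so they sum to at most
\[
\theta_j(y'_j)+\sum_{g\in\partial j\setminus f}K_{g\to j}(y'_j)=N_{j\to f}(y'_j)-(\kappa_j-\theta_j)(y'_j).
\]
By Lemma~\ref{lem:exchange}, $W$ drops by at least
\[
\sum_{j\text{ touched}}\bigl[\theta_j(x_j)+(\kappa_j-\theta_j)(y'_j)\bigr]\ \ge\ 0 .
\]

Suppose that $W$ is unchanged. Then each touched $j$ has $\theta_j(x_j)=0$ and $\kappa_j(y'_j)=\theta_j(y'_j)$. If $y'_j\ne x_j$, this forces $\theta_j(y'_j)>0$, since otherwise $y'_j$ would be a tied minimizer and $\kappa_j(y'_j)=\delta$. So $U$ increases if any label changes. If no label changes, the repair removes a defect and creates none.
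\end{proof}

Let $x^*$ be a reference assignment. A loose assignment on $\tree$ is \emph{finite} if it agrees with the lift of $x^*$ at all but finitely many nodes. We write $\overline W$ and $\overline U$ for its excess in $W$ and $U$ over that lift. These are finite sums. A \emph{ground state} is a finite loose assignment with no defects and $\overline W=0$.

\begin{lem}[Stability on the Computation Tree]\label{lem:tree}
Every finite loose assignment on $\tree$ has $\overline W\ge0$. If $\overline W=0$, then repeatedly repairing defects leads to a ground state in finitely many steps.
\end{lem}
\begin{proof}
Take a finite subtree of $\tree$ that contains every node deviating from $x^*$, together with its neighbors. Add copies of nodes until all nodes of the original graph have equally many. The subtree's edges above an original edge form a partial matching, which we complete to a perfect matching. This embeds the subtree in a finite cover. Label the added nodes according to $x^*$. The resulting loose assignment has the same excesses $\overline W$ and $\overline U$.

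On this finite cover, repairs terminate by Lemma~\ref{lem:repair}. They produce an ordinary assignment whose pair $(E,-U)$ is lexicographically at most the initial $(W,-U)$. Since $x^*$ is a reference assignment, $\overline W\ge0$, and $\overline W=0$ implies $\overline U\le0$.

Now carry out repairs on $\tree$ itself, starting with $\overline W=0$. The loose assignment stays finite, so $\overline W$ stays zero and $\overline U$ is a nondecreasing integer bounded by zero. Once $\overline U$ has stopped changing, each repair lowers the number of defects.
\end{proof}

\begin{lem}[Existence of Reference Assignments]\label{lem:ref}
A reference assignment exists in each of the following cases.
\begin{enumerate}
\item[(i)] The energy belongs to a tractable class. Any minimizer of $E$ with the largest $U$ will do.
\item[(ii)] The LP relaxation has a unique optimum, which is integral. In this case the only ground state is the lift of $x^*$.
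\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $\tilde x$ be an assignment on a $q$-fold cover, $q\ge2$. Draw $g\sim\omega_q$, and let $x_i$ be the value of $g$ on the labels of the copies of $i$. Because $g$ is symmetric, $x_f$ is the value of $g$ on the tuples at the copies of $f$. By \eqref{eq:fpol}, the expectation of each term of $E(x)$ is at most the average of that term over its copies. Thus $E(\tilde x)\ge q\min E$.

If equality holds, every possible $x$ is optimal and each of the termwise inequalities is tight. Then $U(\tilde x)=q\,\mathbb{E}\,U(x)\le qU(x^*)$.

(ii) Averaging an assignment on a $q$-fold cover over the copies gives a feasible point of the relaxation, with $1/q$ times its energy. So the lift of $x^*$ is the only minimizer on each finite cover. The embedding in the proof of Lemma~\ref{lem:tree} turns any ground state into such a minimizer.
\end{proof}

\section{PMP Phase 2 Analysis}

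The probes produce messages that need not belong to the class, so Lemma~\ref{lem:fixed} does not apply automatically. We show that the ties in the final beliefs nevertheless depend only on the ground states.

\begin{lem}[Convergence and Ties]\label{lem:phase2}
Given a reference assignment $x^*$, Phase 2 reaches a fixed point within $2ML$ iterations, and $x^*$ minimizes all its beliefs. For each variable or factor $v$, the set $\argmin b_v$ consists exactly of the values taken by ground states at a fixed copy of $v$ in $\tree$.
\end{lem}
\begin{proof}
Additive constants do not affect Strict MP. We may therefore take $m_i=\theta_i-\theta_i(x_i^*)$ and
\[
m^0_{f\to i}(a)=K_{f\to i}(a)\ind{a\ne x_i^*},\qquad m^{t+1}_{f\to i}=T_{f\to i}(m^t)-\theta_f(x_f^*).
\]
We also subtract $\theta_f(x^*_f)$ from $b_f$.

{\bf Monotonicity.} Initially $n_{j\to f}$ vanishes at $x^*_j$ and is at most $N_{j\to f}$ elsewhere. For $a\ne x_i^*$, Lemma~\ref{lem:exchange} with $y=x^*_f$ gives $m^1_{f\to i}(a)\le K_{f\to i}(a)$. For $a=x_i^*$, the tuple $x^*_f$ gives $m^1_{f\to i}(a)\le0$. So $m^1\le m^0$. The update \eqref{eq:update} is monotone in $m$, and hence the whole sequence is nonincreasing.

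{\bf Beliefs.} Root $\tree$ at a copy of $v$. Take the ball of radius $2t$ around the root if $v$ is a variable, and of radius $2t+1$ if $v$ is a factor. Unrolling \eqref{eq:update} shows that $b_v^t(a)$ is the least $\overline W$ over the loose assignments that take value $a$ at the root, have no defects inside the ball, and agree with $x^*$ outside it. Indeed, the initial messages entering the ball are exactly the charges for defects on the edges leaving it. By Lemma~\ref{lem:tree}, $b_v^t\ge0$. The lift of $x^*$ attains zero.

{\bf Convergence.} The entries $m^t_{f\to i}(x_i^*)$ are nonpositive and sum to $b_i^t(x_i^*)=0$, so each is zero. All entries of $m^t_{f\to i}$ are therefore integers in $[-L,L]$. The nonincreasing sequence becomes constant within $2ML$ iterations.

{\bf Ties.} The deviations of any ground state from $x^*$ lie inside the ball for large $t$. Its value at the root thus has belief zero at the fixed point.

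Conversely, suppose that $b_v(a)=0$, and take a loose assignment as above with $\overline W=0$. Each of its defects joins a variable to a child factor. Repairing such a defect changes only that factor and its children. Any new defects again join a variable to a child factor. So repairs never change the root, and by Lemma~\ref{lem:tree} they end in a ground state with value $a$ there.
\end{proof}

Our second main result follows.

\begin{thm}[Dichotomy for Max-Product]\label{thm:mp}
For an anchored class, the following are equivalent.
\begin{enumerate}
\item[(a)] The class is tractable.
\item[(b)] There is a single map $c$ with the following property. On every energy in the class, MP can be scheduled and damped (label-wise, with memory) so that, from the neutral initialization, it reaches in finitely many steps an optimal fixed point that $c$ decodes to a MAP assignment.
\item[(c)] Every energy in the class has an optimal MP fixed point.
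\end{enumerate}
\end{thm}
\begin{proof}
(a)$\Rightarrow$(b). Take $c$ from Theorem~\ref{thm:decode} and $x^*$ from Lemma~\ref{lem:ref}, and run PMP. By Lemma~\ref{lem:phase2}, it reaches an optimal fixed point. By Lemma~\ref{lem:fixed}, it suffices to show that each $\argmin b_v$ is an optimal set of the class.

Choose one ground state for each element of $\argmin b_v$. Let $S$ be a finite set of variables of $\tree$ that contains the variables of the root and all variables at which these ground states deviate from $x^*$. Sum the potentials that involve $S$, and fix all variables outside $S$ to their labels in $x^*$. The class is anchored, so the resulting function belongs to it. By Lemma~\ref{lem:tree}, its minimizers are exactly the ground states whose labels deviate only within $S$. By Lemma~\ref{lem:phase2}, their projection to the root is $\argmin b_v$.

(b)$\Rightarrow$(c) is immediate.

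(c)$\Rightarrow$(a). Suppose that the class is not tractable, and take $h$ from Fact 2. Consider
\[
E(x)=h(x_1,x_2)+h(x_2,x_3)+h(x_3,x_1).
\]
Two labels cannot alternate around a triangle, so $\min E>3\min h$. At any fixed point, \eqref{eq:reparam} reads
\[
E(x)=C+\sum_{k=1}^3\bigl[b_{k,k+1}(x_k,x_{k+1})-b_k(x_k)\bigr]
\]
for a constant $C$, with indices modulo three. Each bracket is nonnegative by \eqref{eq:marg}. The identity comes from cancelling messages at each variable. It therefore also holds on the double cover by a hexagon, with six brackets and constant $2C$.

Alternating the labels around the hexagon gives $6\min h\ge2C$. If the fixed point were optimal, some assignment would make every bracket vanish. That would give $\min E=C\le3\min h$, a contradiction.
\end{proof}

Anchoring costs nothing on the tractable side. By Lemma~\ref{lem:restrict} in the appendix, every tractable class becomes anchored after deleting a fixed set of labels, and this deletion changes the minimum of no energy.

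When the relaxation has a unique solution, no rule is needed and the energy need not come from a tractable class.

\begin{cor}[Tight Relaxations]
If the LP relaxation of an energy has a unique optimum and it is integral, then PMP reaches a fixed point at which every belief is minimized only by the MAP assignment.
\end{cor}
\begin{proof}
Combine Lemma~\ref{lem:ref}(ii) with Lemma~\ref{lem:phase2}.
\end{proof}

\section{Convergence Guarantees}\label{sec:conv}

PMP uses at most $ML+1$ sweeps of probes and $2ML$ iterations of Strict MP. This is polynomial in the size of the potential tables and in the integer range $L$. It is therefore pseudo-polynomial in general, and polynomial for unweighted sums of potentials from a fixed $\Gamma$ with fixed $\delta$.

The probes are local, but the choice of $x^*$ is not. In a tractable class, $x^*$ can be found by minimizing $E-\eta U$ for $0<\eta<1/(1+\max U)$. This energy only rescales the unary potentials, so it stays in the class and is solved by linear programming.

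Theorem~\ref{thm:decode} also has consequences for MP as it is ordinarily run, with no memory, seeds or linear program. Call an energy \emph{unfrustrated} if some assignment minimizes all of its potentials at once. The residual energy left by a maximum flow is an example, and it is on such energies that \citet{TGZF} run their second phase.

\begin{cor}[Ordinary Max-Product]
For every tractable class, anchored or not, there is a map $c$ such that the following hold for all energies in the class.
\begin{enumerate}
\item[(i)] Suppose that MP starts from zero, uses any schedule and any damping $m\gets(1-\alpha)m+\alpha T(m)$ with scalars $\alpha\in[0,1]$, and converges to a fixed point. Then decoding with $c$ gives an assignment that minimizes all beliefs.
\item[(ii)] If the energy is unfrustrated, Strict MP started from zero converges in finitely many iterations, and decoding with $c$ gives a MAP assignment.
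\end{enumerate}
Conversely, any class for which some $c$ satisfies (ii) is tractable.
\end{cor}
\begin{proof}
Take a decoding rule for $\cone_\omega$. Updates, normalization, scalar damping and limits all keep the messages in $\cone_\omega$. So the beliefs lie in $\cone_\omega$, and Lemma~\ref{lem:fixed} gives (i).

For (ii), shift every potential to have minimum zero, and let $x^*$ have energy zero. By induction, the unnormalized messages are nonnegative, nondecreasing in time, and zero at $x^*$. The entries of $m_{f\to i}$ are integers in $[0,L]$, so the messages become constant. All beliefs are nonnegative and vanish at $x^*$. The fixed point is thus optimal, and Lemma~\ref{lem:fixed} applies again.

For the converse, an energy with a single factor and zero unary potentials is unfrustrated, and its beliefs are exact min-marginals. So $c$ is a decoding rule, and Theorem~\ref{thm:decode} shows that the class is tractable.
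\end{proof}

\section{Related Work}

Our question, and the division into two phases, come from \citet{TGZF}. For pairwise binary submodular energies their schedule is much more economical than ours. \citet{KW} prove optimality of tree-reweighted fixed points on the same energies. The local optimality theorem of \citet{WF} assumes that beliefs have no ties, and \citet{WYM} give conditions under which tied convex beliefs can be decoded. Theorem~\ref{thm:decode} determines the classes in which exact ties can always be broken locally. Graph covers are a standard tool for relating message passing to the relaxation \citep{RT}. Damping toward zero appears in the attenuated algorithm of \citet{FK}, and our seed $\delta$ plays a role like that of the bid increment in the auction algorithm \citep{Ber}.

The classification of finite-valued classes is due to \citet{KTZ} and \citet{TZ}. The latter paper also obtains two-element optimal sets by tilting expressible unary functions, which is the idea behind Lemma~\ref{lem:pair}. Compact descriptions of all minimizers were known for minimum cuts \citep{PQ}, for $k$-submodular functions \citep{HO}, and for modular semilattices \citep{HN}. Theorem~\ref{thm:maj} gives a pairwise description for every anchored tractable class. \citet{DKM} show that, unless $\mathrm{P}=\mathrm{NP}$, constant-factor approximability requires a near-unanimity operation of some arity. For exact tractability we obtain arity three, with no complexity assumption.

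Decoding rules correspond to the set functions, or totally symmetric operations, that characterize the constraint languages solved by arc consistency \citep{FV,DP}. A totally symmetric operation depends only on the set of its arguments. A compatible semilattice operation gives such operations immediately, which covers most of the standard tractable examples. Symmetric operations alone do not suffice \citep{KS}. On $\{-1,0,1\}$, the hard constraints $x+y+z\ge1$ and $x+y+z\le-1$ are solved by the relaxation, yet they force both $c(D)=1$ and $c(D)=-1$. Thus Theorem~\ref{thm:decode} fails if infinite energies are allowed. \citet{MS} obtain totally symmetric operations from symmetric ones in the presence of a Maltsev operation, which even binary submodular energies lack. Theorem~\ref{thm:point} reaches this conclusion from a majority operation.

The Helly property and the link between majority operations and pairwise descriptions are classical \citep{BP}. Ideals of majority operations are used by \citet{CDG}, and are instances of the absorbing subalgebras of \citet{BK}. Alternating between absorption and simple quotients follows a pattern in \citet{Zhuk}. The connection between symmetric operations and fixed points of automorphisms is studied by \citet{CK}.

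\section{Conclusions}

The optimality of MP on graph cut energies is one case of a general equivalence. A class of finite-valued energies is tractable exactly when its variables can break ties without consulting one another. For anchored classes, this happens exactly when optimal MP fixed points always exist, and scheduling and damping can then reach them.

The results on decoding and on the existence of fixed points are complete, but the schedule leaves room for improvement. We do not know whether scalar damping without memory suffices in every tractable class, or whether the seeds at tied unary potentials can be dropped there. We also do not know how to replace the linear program in the scheduler by a search for augmenting paths. Theorem~\ref{thm:maj} gives some reason to look for such a search, since the optima of every anchored tractable class are governed by pairwise constraints, as they are in a residual graph.

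\begin{thebibliography}{99}\small
\bibitem[Baker and Pixley(1975)]{BP} Baker, K., and Pixley, A. (1975). Polynomial interpolation and the Chinese remainder theorem for algebraic systems. \emph{Mathematische Zeitschrift}, 143.
\bibitem[Barto and Kozik(2012)]{BK} Barto, L., and Kozik, M. (2012). Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. \emph{Logical Methods in Computer Science}, 8.
\bibitem[Bertsekas(1988)]{Ber} Bertsekas, D. (1988). The auction algorithm: A distributed relaxation method for the assignment problem. \emph{Annals of Operations Research}, 14.
\bibitem[Carvalho and Krokhin(2016)]{CK} Carvalho, C., and Krokhin, A. (2016). On algebras with many symmetric operations. \emph{International Journal of Algebra and Computation}, 26.
\bibitem[Chen et~al.(2013)]{CDG} Chen, H., Dalmau, V., and Gru{\ss}ien, B. (2013). Arc consistency and friends. \emph{Journal of Logic and Computation}, 23.
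\bibitem[Dalmau et~al.(2018)]{DKM} Dalmau, V., Krokhin, A., and Manokaran, R. (2018). Towards a characterization of constant-factor approximable finite-valued CSPs. \emph{Journal of Computer and System Sciences}, 97.
\bibitem[Dalmau and Pearson(1999)]{DP} Dalmau, V., and Pearson, J. (1999). Closure functions and width 1 problems. In \emph{CP}.
\bibitem[Feder and Vardi(1998)]{FV} Feder, T., and Vardi, M. (1998). The computational structure of monotone monadic SNP and constraint satisfaction. \emph{SIAM Journal on Computing}, 28.
\bibitem[Frey and Koetter(2001)]{FK} Frey, B., and Koetter, R. (2001). Exact inference using the attenuated max-product algorithm. In \emph{Advanced Mean Field Methods}. MIT Press.
\bibitem[Hirai and Nakashima(2020)]{HN} Hirai, H., and Nakashima, S. (2020). A compact representation for modular semilattices and its applications. \emph{Order}, 37.
\bibitem[Hirai and Oki(2018)]{HO} Hirai, H., and Oki, T. (2018). A compact representation for minimizers of $k$-submodular functions. \emph{Journal of Combinatorial Optimization}, 36.
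\bibitem[Kolmogorov et~al.(2015)]{KTZ} Kolmogorov, V., Thapper, J., and \v{Z}ivn\'y, S. (2015). The power of linear programming for general-valued CSPs. \emph{SIAM Journal on Computing}, 44. Numbering follows arXiv:1311.4219.
\bibitem[Kolmogorov and Wainwright(2005)]{KW} Kolmogorov, V., and Wainwright, M. (2005). On the optimality of tree-reweighted max-product message-passing. In \emph{UAI}.
\bibitem[Kulesza and Pereira(2008)]{KP} Kulesza, A., and Pereira, F. (2008). Structured learning with approximate inference. In \emph{NIPS 20}.
\bibitem[Kun and Szegedy(2016)]{KS} Kun, G., and Szegedy, M. (2016). A new line of attack on the dichotomy conjecture. \emph{European Journal of Combinatorics}, 52.
\bibitem[Meyer and Starke(2024)]{MS} Meyer, S., and Starke, F. (2024). Finite simple groups in the primitive positive constructability poset. Preprint.
\bibitem[Picard and Queyranne(1980)]{PQ} Picard, J.-C., and Queyranne, M. (1980). On the structure of all minimum cuts in a network and applications. \emph{Mathematical Programming Study}, 13.
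\bibitem[Ruozzi and Tatikonda(2013)]{RT} Ruozzi, N., and Tatikonda, S. (2013). Message-passing algorithms: Reparameterizations and splittings. \emph{IEEE Transactions on Information Theory}, 59.
\bibitem[Tarlow et~al.(2011)]{TGZF} Tarlow, D., Givoni, I., Zemel, R., and Frey, B. (2011). Interpreting graph cuts as a max-product algorithm. arXiv:1105.1178.
\bibitem[Thapper and \v{Z}ivn\'y(2016)]{TZ} Thapper, J., and \v{Z}ivn\'y, S. (2016). The complexity of finite-valued CSPs. \emph{Journal of the ACM}, 63. Numbering follows arXiv:1210.2987.
\bibitem[Weiss and Freeman(2001)]{WF} Weiss, Y., and Freeman, W. (2001). On the optimality of solutions of the max-product belief-propagation algorithm in arbitrary graphs. \emph{IEEE Transactions on Information Theory}, 47.
\bibitem[Weiss et~al.(2007)]{WYM} Weiss, Y., Yanover, C., and Meltzer, T. (2007). MAP estimation, linear programming and belief propagation with convex free energies. In \emph{UAI}.
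\bibitem[Zhuk(2020)]{Zhuk} Zhuk, D. (2020). A proof of the CSP dichotomy conjecture. \emph{Journal of the ACM}, 67.
\end{thebibliography}

\appendix
\section{Supplementary Material: Classes Without Anchors}\label{app:anchor}

We complete the proof of Theorem~\ref{thm:decode} by the usual passage to a core.

\begin{lem}[Removing Redundant Labels]\label{lem:restrict}
Let a cone $\cone$ have compatible symmetric operations $\sigma_q$ of all arities. Then there is a compatible unary map $\rho$, equal to the identity on its image $D'$, with the following property. Let $\cone'$ be the cone on $D'$ generated by the restrictions of any generating set of $\cone$. The optimal sets of $\cone'$ are the sets $\rho(R)$ with $R$ optimal for $\cone$. Moreover, $\cone'$ is anchored and has compatible symmetric operations of all arities.
\end{lem}
\begin{proof}
Let $G\subseteq D^D$ be the set of compatible unary maps. It is closed under composition, and it is optimal by Section~\ref{sec:opt}. Choose $\rho\in G$ whose image $D'$ is as small as possible. By minimality, $\rho$ permutes $D'$. Replacing $\rho$ by a power makes it the identity on $D'$.

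Suppose that $R$ is the set of minimizers of a weighted sum of generators. Then $\rho(R)=R\cap(D')^n$ is nonempty, so it is the set of minimizers of the restricted sum. All optimal sets of the two cones are projections of such sets, and $\rho$ commutes with projection. This identifies the optimal sets of $\cone'$. It also shows that the operations $\rho\circ\sigma_q$ are compatible with $\cone'$.

By minimality of $D'$, each map in $\rho(G)$ restricts to a permutation of $D'$. These permutations form a group $P$. Suppose that $|P|>1$, and apply $\rho\circ\sigma_{|P|}$ to a list containing one representative in $\rho(G)$ of each element of $P$. The result lies in $\rho(G)$. By symmetry it is constant on each orbit of $P$, which contradicts its injectivity on $D'$. So $P$ is trivial. The projection of the optimal set $\rho(G)$ to a coordinate $a\in D'$ is then $\{a\}$, and hence $\cone'$ is anchored.
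\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decode} in general]
Suppose that the class is tractable, and apply Lemma~\ref{lem:restrict} to $\cone_\omega$. The anchored case gives a rule $c'$ for $\cone'$. Put $c(S)=c'(\rho(S))$. For each optimal set $R$, we get $(c(R_i))_i\in\rho(R)\subseteq R$.

Conversely, let $c$ be a decoding rule for $\cls$. For nonempty $X\subseteq D^n$, let $[X]$ be the smallest optimal set containing $X$. The projection $[X]_i$ is an optimal set containing $X_i$, and $\{x:x_i\in[X_i]\}$ is an optimal set containing $X$. Hence $[X]_i=[X_i]$. Define symmetric operations by
\[
\sigma_q(a_1,\dots,a_q)=c\bigl([\{a_1,\dots,a_q\}]\bigr).
\]
Applied to a list of tuples forming a set $X$, the operation $\sigma_q$ returns a tuple in $[X]$. So each $\sigma_q$ is compatible.

Apply Lemma~\ref{lem:restrict} with generating set $\Gamma$, and let $\Gamma'$ be the restriction of $\Gamma$ to $D'$. Since $\rho$ preserves optimal assignments and $\langle\Gamma'\rangle$ is anchored, $\Gamma'$ is a core of $\Gamma$ \citep[Lemmas 5 and 6]{TZ}. Theorem 6 of that paper states that, if $\Gamma$ is not tractable, then its core, with arguments allowed to be fixed, expresses a potential whose set of minimizers is $\{(a,b),(b,a)\}$ for some $a\ne b$. This would be an optimal set of $\langle\Gamma'\rangle$ that is not closed under any symmetric binary operation, contradicting Lemma~\ref{lem:restrict}. Hence the class is tractable.
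\end{proof}

\end{document}
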